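# The Price of Depth in Neural Network Regression with Heavy-Tailed Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk bounds for deep neural network (DNN) regression with infinite-variance data concern global minimizers of non-convex objectives, and they treat heavy-tailed inputs as an obstacle. We show that such inputs can be used to solve the regression, and we determine how the cost grows with the depth. Take a fully connected network with Gaussian weights, width $N$, depth $L\le N^{0.01}$ and activation proportional to $t+\kappa|t|$, and put $\nu=1+\kappa^2L$. Our algorithm recovers every weight, up to the symmetries of the network, from $N^{O(\nu^2)}$ i.i.d. observations in time $N^{O(\nu^2)}$. The noise needs only a moment of some unknown order $\beta>1$. Conversely, once $\nu$ exceeds an absolute constant, every estimator needs $N^{\Omega(\nu^2)}$ observations, under any input law and even without noise. Thus recovering a ReLU network costs $N^{\Theta(L^2)}$, and polynomial time suffices exactly when $\kappa=O(L^{-1/2})$.

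**Keywords:** heavy-tailed inputs, infinite variance, deep neural network regression, parameter recovery, computational complexity.

## 1 Introduction

### 1.1 Backgrounds

Xu, Yao, Yao and Zhang (2022) studied DNN regression when the input, as well as the output, has only a moment of order $\beta\in(1,2)$. For bias-free networks, they showed that the global minimizer of a penalized log-truncated risk has statistical error of order $n^{-(\beta-1)/\beta}$, up to logarithms and complexity factors. They left open how to compute this minimizer and how to choose $\beta$. Their bound also carries a factor exponential in the depth, which they control by taking $L=O(\log n)$.

This leaves a basic question: at what cost can a deep network actually be learned from heavy-tailed data? Some assumption on the weights is needed, since worst-case networks with two hidden layers are hard to learn under cryptographic assumptions (Chen et al., 2022; Daniely et al., 2023a). The simulations of Xu et al. suggest a model. The weights are drawn at random, and independent Pareto noise is added to each input coordinate. We answer the question in such a model, with Gaussian weights.

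### 1.2 Contributions

**An algorithm for growing depth.** Theorem 1 recovers all weights in time $N^{O(\nu^2)}$, for depths up to a power of the width. It uses only noisy i.i.d. observations. Its parameter error and its excess risk decay as $n^{-(\beta-1)/\beta}$, and it needs neither $\beta$ nor the noise level.

**A matching lower bound.** Theorem 2 shows that the exponent $\nu^2$ is optimal up to a constant factor. The bound allows unlimited computation and any input law. Heavy-tailed inputs are therefore as informative, in this sense, as the best non-adaptive design.

**Recovery without error propagation.** A method that fits each layer on top of the estimated lower layers can multiply its error at every layer. We instead read each weight from a point where four units vanish together. Only signs, which are recovered exactly, pass from one layer to the next. This gives polynomial time at polynomial depth when $\kappa=O(L^{-1/2})$.

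### 1.3 Related works

Shen et al. (2021) and Fan et al. (2024) proved statistical guarantees for DNNs with heavy-tailed noise. Efficient optimal estimators under infinite variance are known for means (Cherapanamjeri et al., 2022) and linear regression (Tajdini et al., 2026). Diakonikolas et al. (2026b) select observations with large covariates to improve robust linear regression, and our first step is in the same spirit.

For learning from i.i.d. samples, Chen et al. (2021a) handle arbitrary bias-free ReLU networks under Gaussian inputs, in time exponential in the size of the network. Diakonikolas et al. (2026a) and Zheng (2026) obtain polynomial time for one hidden layer with positive output weights. Closest to our model, Daniely et al. (2023b) predict random networks of constant depth to accuracy $\epsilon$ in time $N^{\mathrm{poly}(1/\epsilon)}$, without recovering the weights. Das et al. (2020) and Agarwal et al. (2021) prove statistical query lower bounds for deep random networks whose activations, unlike ours, decorrelate the inputs.

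With adaptive queries, polynomial-time algorithms are proved for one hidden layer (Milli et al., 2019; Chen et al., 2021b) and for two (Daniely and Granot, 2023). The deep extraction attacks of Carlini et al. (2020) and Canales-Martínez et al. (2024) use high-precision adaptive queries and are supported in part by experiments. We know of no earlier recovery guarantee from noisy i.i.d. data for these networks at growing depth.

We borrow several ideas:

- Rolnick and Kording (2020) and Carlini et al. (2020) read weights from gradient jumps and from the bending of one unit's boundary at another's.
- Fiedler et al. (2023) identify units through gradients that vary little near a base point.
- Allen-Zhu et al. (2019) and Bartlett et al. (2021) use the approximate local linearity of random networks.
- The contraction of angles with depth goes back to Cho and Saul (2009) and Hayou et al. (2019).
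- Units that never switch are a known cause of non-identifiability (Grigsby et al., 2023).

### 1.4 Notations and organizations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $e_j$ for the standard basis vectors. We put $\operatorname{sgn}0=1$. A constant $A\ge1$ is fixed throughout. Positive constants $C,c$ depend only on $A$, never on $L$ or $\kappa$, and may change from line to line. Time counts operations on real numbers.

Section 2 presents the model, the estimator and the two theorems. Section 3 gives examples, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Estimation from large inputs and main results

### 2.1 Problem setup

For $0<\kappa\le1$, let $a=(1+\kappa^2)^{-1/2}$ and $\sigma(t)=a(t+\kappa|t|)$. This is the normalized leaky ReLU, and $\kappa=1$ gives the ReLU. The network is

$$z^1=W_0x,\qquad z^{l+1}=W_l\,\sigma(z^l)\quad(1\le l\le L),\qquad f_W(x)=z^{L+1},$$

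with $W_0\in\mathbb R^{N\times d}$, $W_1,\dots,W_{L-1}\in\mathbb R^{N\times N}$ and $W_L\in\mathbb R^{1\times N}$.

The input coordinates form layer $0$, the hidden units form layers $1,\dots,L$, and the output unit $\star$ forms layer $L+1$. We write $v\prec u$ if $v$ lies in a lower layer than $u$. The pre-activation of $u$ is $z_u$, and its incoming weights are $w_u=(w_{uv})_v$.

Given $W$, we observe $n$ independent copies of $(X,Y)$, where $Y=f_W(X)+e$. We assume the following conditions.

- (C.1) **Network:** $2\le L\le N^{0.01}$, $\sqrt N\le d\le N^A$ and $N^{-A}\le\kappa\le1$. The weights are independent centered Gaussians, with variance $1$ in $W_0$ and $1/N$ elsewhere.
- (C.2) **Heavy-tailed input:** $X=X'+\xi$, where $W,X',\xi_1,\dots,\xi_d$ are independent, $\mathbb E\|X'\|+\mathbb E\|\xi\|\le N^A$, and $\mathbb P(t\le\xi_j\le t+1)\ge t^{-A}$ for all $j$ and all $t\ge N^A$.
- (C.3) **Noise:** $\mathbb E(e\mid X,W)=0$ and $\mathbb E(|e|^\beta\mid X,W)\le\tau^\beta$ for some $\beta\in(1,2]$ and $\tau\ge0$.

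Permuting or positively rescaling hidden units does not change $f_W$. We therefore say that $\hat W$ *recovers $W$ with relative error $\eta$* if, after permuting units within the hidden layers, there are numbers $\lambda_u>0$, equal to $1$ on the inputs and the output, such that

$$|\hat w_{uv}\lambda_u/\lambda_v-w_{uv}|\le\eta\,|w_{uv}|\qquad\text{for every weight.}$$

### 2.2 Gradient differences and our estimator

Let $D_u(x)=a(1+\kappa\operatorname{sgn}z_u(x))$, and let $D^l(x)$ be the diagonal matrix of these slopes in layer $l$. For $u$ in layer $l$ and $v$ in layer $l'<l$, put

$$T_{uv}(x)=\big(W_{l-1}D^{l-1}\cdots D^{l'+1}W_{l'}\big)_{uv}.$$

Thus $T_{uv}=w_{uv}$ for adjacent layers. Define $\nabla z_u(x)=(T_{uj}(x))_{j\le d}$ and $G(x)=\nabla z_\star(x)$. Then $z_u(x)=\langle\nabla z_u(x),x\rangle$.

Suppose that the signs of the hidden units at points $x^u,x^v,x^{uv}$ differ from those at $x$ exactly in the units shown. Since $G$ is linear in each $D^l$,

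$$
\begin{aligned}
H_u&:=G(x)-G(x^u)=2a\kappa\operatorname{sgn}(z_u)\,T_{\star u}\nabla z_u,\\
H_{uv}&:=G(x)-G(x^u)-G(x^v)+G(x^{uv})=(2a\kappa)^2\operatorname{sgn}(z_u)\operatorname{sgn}(z_v)\,T_{\star u}T_{uv}\nabla z_v
\end{aligned}
\tag{1}
$$

for $v\prec u$, with the right sides evaluated at $x$. If $u$ and $v$ share a layer, then $H_{uv}=0$.

The estimator, specified fully in Appendices A.2–A.4, has four stages.

1. It estimates $G$ on a fixed set of $O(\nu^2)$-sparse points, using observations in which a few coordinates are very large.
2. For every four hidden units, it finds sixteen nearby points at which their signs take all values while the other signs stay fixed.
3. It obtains the weights from (1), up to unknown local scale factors, and cancels these factors around cycles of length four.
4. It determines one remaining sign per unit from a linear system.

### 2.3 Main results

Recall that $\nu=1+\kappa^2L$.

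**Theorem 1.** *There are constants $C,N_0$ depending only on $A$, and an algorithm using only the data and $(A,N,L,\kappa,\delta)$, with the following property. Assume (C.1)–(C.3) and $N\ge N_0$. With probability at least $1-1/N$ over $W$, whenever $\delta\in(0,1)$,*

$$n\ge N^{C\nu^2}\log\frac2\delta\qquad\text{and}\qquad \eta:=N^{C\nu^2}\,\tau\left(\frac{\log(2/\delta)}{n}\right)^{\frac{\beta-1}{\beta}}\le1,$$

*the output $\hat W$ satisfies, with probability at least $1-\delta$ over the sample:*

1. *$\hat W$ recovers $W$ with relative error $\eta$;*
2. *$\mathbb E_X|f_{\hat W}(X)-f_W(X)|\le\eta$.*

*The running time is at most $nN^{C\nu^2}$.*

**Remark.** Without noise, the recovery is exact. For any loss that is $1$-Lipschitz in the prediction, such as the absolute or quantile loss, part 2 shows that the risk of $f_{\hat W}$ exceeds that of $f_W$ by at most $\eta$.

**Theorem 2.** *There are absolute constants $c,\nu_0>0$ with the following property. Assume (C.1), $\nu\ge\nu_0$ and $n\le N^{c\nu^2}$. Let $X_1,\dots,X_n$ have any joint law and be independent of $W$. Then any estimator based on the noiseless data $(X_i,f_W(X_i))_{i\le n}$ recovers $W$ with relative error less than $1$ with probability at most $1/2+o(1)$ as $N\to\infty$.*

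**Remark.** The two bounds have the same cause. Depth contracts the angle between inputs to $O(1/\nu)$, so some units almost never change sign. The algorithm makes them switch by using $O(\nu^2)$ large coordinates at once. Under (C.2), such an event has probability $N^{-O(\nu^2)}$.

## 3 Examples for Theorems 1 and 2

When discussing cost, we take $\beta$, $\tau$ and $\delta$ to be fixed and the target error to be inverse polynomial in $N$.

**Example 1 (Input laws).** Let $d$ be polynomial in $N$. For large enough $A$, condition (C.2) holds for the design simulated by Xu et al. (2022): a correlated Gaussian vector plus independent Pareto coordinates of shape $1.6$. It also holds for independent symmetric stable coordinates of index in $(1,2)$, and for independent Student coordinates with more than one degree of freedom. The vector $X'$ may have any dependence structure.

**Example 2 (ReLU networks).** For $\kappa=1$, the sample size and the time needed for recovery are both $N^{\Theta(L^2)}$, for all depths between an absolute constant and $N^{0.01}$. Polylogarithmic depth therefore costs quasi-polynomial time.

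**Example 3 (Very deep networks).** Leaky ReLUs whose two slopes approach each other with depth are used to train deep networks without skip connections (Zhang et al., 2022). The scaling $\kappa\asymp L^{-1/2}$ gives a nonlinear, non-degenerate limit at large depth (Li et al., 2022). Here $\nu=O(1)$, so Theorem 1 gives polynomial time with an exponent independent of the depth. By Theorem 2, polynomially many observations do not suffice if $\kappa^2L\to\infty$.

## 4 Discussion and Future Study

The constant $C$ in Theorem 1 is large, and we do not propose the algorithm for practical use. The theorem assumes a well-specified, bias-free network with Gaussian weights. It does not replace the bounds of Xu et al., which allow misspecification and, at fixed depth, depend much better on the network size.

Theorem 2 concerns the weights, and prediction alone may be easier. We do not know whether ReLU networks of polynomial depth can be predicted to arbitrary inverse-polynomial accuracy in polynomial time from noisy samples. Nor do we know whether stochastic gradient descent exploits large inputs in a similar way.

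## Appendix A. Proofs

Throughout, $N$ is large and $\varepsilon=N^{-0.45}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\exp(-cN^{0.1})$. This property survives a union bound over $\exp(N^{0.05})$ events. Set

$$\theta=c_1/\nu,\qquad k=\lceil C_1/\theta^2\rceil,$$

where the small constant $c_1$ and the large constant $C_1$ are fixed in Lemma 6. Then $k\le C\nu^2\le CN^{0.02}$, so union bounds over $N^{Ck}$ events are allowed.

Put $h^l=\sigma(z^l)$ and $J_l=D^lW_{l-1}\cdots W_1D^1$, so that $h^l(x)=J_l(x)W_0x$. For $u$ in layer $l+1\ge2$, let $\chi_u=J_l^\top w_u$. For $u$ in layer $1$, let $\chi_u=e_u$. Then $\nabla z_u=W_0^\top\chi_u$.

W.o.p., $\|W_l\|\le3$ for $l\ge1$, $\|W_0\|_F\le2N^A$, and all columns of $W_0$ have norm at most $2\sqrt N$. We use these bounds freely. They imply $\|J_l(x)\|\le5^L$ for all $x$.

### A.1 Useful lemmas on Gaussian networks

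**Lemma 3 (One layer).** *Fix vectors $y,y'$ and nonzero vectors $h,h'$ at angle $\varphi$. Let $M$ have $N$ rows and independent $\mathcal N(0,1/N)$ entries. Let $D,D'$ be the slope matrices at $Mh,Mh'$. For a standard Gaussian vector $g$, put*

$$I=\mathbb E\big[\langle g,y\rangle\langle g,y'\rangle\,1\{\langle g,h\rangle\langle g,h'\rangle<0\}\big].$$

*Then, w.o.p.,*

$$\big|\langle DMy,D'My'\rangle-\langle y,y'\rangle+2a^2\kappa^2I\big|\le\varepsilon\|y\|\|y'\|.$$

*Moreover $|I|\le\varphi\|y\|\|y'\|$, and $I\le-c\varphi^3\|h\|\|h'\|$ when $(y,y')=(h,h')$.*

*Proof.* For signs $S,S'$ we have

$$a^2(1+\kappa S)(1+\kappa S')=1+a^2\kappa(S+S')-2a^2\kappa^2\,1\{S\ne S'\}.$$

The middle term contributes nothing to the mean, by the symmetry $g\mapsto-g$. Bernstein's inequality for sub-exponential sums gives the first claim.

The event in $I$ is a double wedge of probability $\varphi/\pi$ in a plane containing $h,h'$. In polar coordinates, the integral of $\langle g,y\rangle^2$ over it is at most $2\varphi\|y\|^2/\pi$. Cauchy–Schwarz then bounds $|I|$. For $(y,y')=(h,h')$, the same coordinates give $I=-\pi^{-1}(\sin\varphi-\varphi\cos\varphi)\|h\|\|h'\|$. ∎

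Call a point $x$ with $1/2\le\|x\|\le2$ *regular* if it has the following properties.

- (R.1) $|z_u(x)|\le N$ and $|T_{uv}(x)|\le N^{-0.4}$ for all units $u$ and all hidden $v\prec u$.
- (R.2) The set $B(x)$ of hidden units with $|z_u(x)|\le N^{-3}$ has at most $N^{0.1}$ elements.
- (R.3) $|\langle\chi_u(x),\chi_v(x)\rangle-1\{u=v\}|\le N^{-0.16}$ for all hidden $u,v$.

Regularity depends on $W_0$ only through $W_0x$.

**Lemma 4 (Many layers).** *For fixed $x,x'$ with norms in $[1/2,2]$, the following hold w.o.p.*

*(a) The point $x$ is regular. The bound (R.3) also holds with $\nabla z_u(x)/\sqrt d$ in place of $\chi_u(x)$.*

*(b) The angles $\varphi_l$ between $h^l(x)$ and $h^l(x')$, where $h^0(x)=x$, satisfy*

$$\cos\varphi_{l+1}\ge\cos\varphi_l+c\kappa^2\varphi_l^3-C\varepsilon.$$

*(c) If $\|x-e_1\|\le2\theta$, then for all hidden $u$ and all $l\le L$,*

$$\|\nabla z_u(x)-\nabla z_u(e_1)\|\le C\sqrt{c_1d},\qquad \|h^l(x)-J_l(e_1)W_0x\|\le C\theta\sqrt{c_1N}.$$

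*The constants displayed in (b) and (c) are absolute.*

*Proof.* Apply Lemma 3 to $W_0/\sqrt N,W_1,\dots,W_{L-1}$ in turn, each time conditioning on the lower layers. The case $h=h'$ shows that each layer preserves the inner product of two vectors determined by the lower layers, up to $\varepsilon$ times the product of their norms. Over all layers, these errors add up to $O(L\varepsilon)=O(N^{-0.44})$. The case $(y,y')=(h,h')$ then gives (b).

(a) Given the lower layers, the variables $z_u$ in one layer are independent centered Gaussians with variance in $[1/8,8]$. Likewise, $T_{uv}$ is a centered Gaussian with variance in $[1/(2N),2/N]$ for hidden $v$. This gives (R.1). On the event that these variance bounds hold, any $i$ given units lie in $B(x)$ with probability at most $(CN^{-3})^i$. A union bound with $i=\lceil N^{0.1}\rceil$ gives (R.2).

Let $K$ be $J_l$ or $J_lW_0/\sqrt d$. Entrywise,

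$$J_l^\top J_l=(D^1)^2+O(L\varepsilon),\qquad (J_lW_0)^\top(J_lW_0)/N=\mathrm{Id}+O(L\varepsilon).$$

Also $\operatorname{tr}(D^1)^2=N(1+O(\varepsilon))$, because the first-layer signs are independent and uniform. Hence

$$\|K\|_F^2=N(1+O(N^{-0.44})),\qquad \|K\|\le CN^{-0.22}\sqrt N. \tag{2}$$

For $u$ in layer $l+1$, Gaussian concentration gives $\|K^\top w_u\|=1+O(N^{-0.17})$ w.o.p. The corresponding vector of any other unit in the first $l+1$ layers is independent of $w_u$. Its inner product with $K^\top w_u$ is therefore conditionally Gaussian, with standard deviation $O(N^{-0.22})$. In the first layer the vectors are $e_u$ or the rows of $W_0/\sqrt d$. For these the claim is immediate or follows from Bernstein's inequality, since $d\ge\sqrt N$.

(c) Take $x'=e_1$. Since $L\varepsilon\le\theta^2$, part (b) gives $\varphi_l\le C\theta$ for all $l$. For fixed $y$, Lemma 3 now gives

$$\|(J_l(x)-J_l(e_1))W_0y\|^2\le CNL(\kappa^2\theta+\varepsilon)\|y\|^2\le Cc_1N\|y\|^2. \tag{3}$$

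Summing over $y=e_j$ bounds the Frobenius norm of $(J_l(x)-J_l(e_1))W_0$, and (2) bounds its operator norm. Gaussian concentration in $w_u$ gives the first inequality.

For the second, put $x_t=e_1+t(x-e_1)$. Each sign pattern holds on an interval of values of $t$, so

$$h^l(x)-J_l(e_1)W_0x=\int_0^1(J_l(x_t)-J_l(e_1))W_0(x-e_1)\,dt.$$

By Fubini's theorem and Markov's inequality, w.o.p. (3) holds at $x_t$ with $y=x-e_1$, except on a set of $t$ of measure $\exp(-cN^{0.1})$. That set contributes negligibly, because $\|J_l\|\le5^L$. ∎

**Lemma 5 (Perturbations).** *Let $x$ be regular.*

*(a) Add a number $b_u$ to each pre-activation during the forward pass, and call the result $z'$. Put $q_u=b_u+\sum_{v\prec u}T_{uv}D_vb_v$, summing over hidden units. Suppose that $|q_u|\le q\le N^{-4}$ in the first $l$ layers. Then, in those layers,*

$$z'_u=z_u+q_u+E_u,\qquad E_u=\sum_{v\in B(x),\,v\prec u}T_{uv}\big(\sigma(z'_v)-D_vz'_v\big), \tag{4}$$

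*and $|E_u|\le4N^{-0.3}q$. For two such perturbations, $\max|E_u-\tilde E_u|\le4N^{-0.3}\max|q_u-\tilde q_u|$. Moving the input to $x+y$ is the case $q_u=\langle\chi_u(x),W_0y\rangle$.*

*(b) If every weight is changed by a relative amount at most $\eta\le N^{-A-7}$, then every $z_u(x)$, including the output, changes by at most $2N^{A+3}\eta$.*

*Proof.* (a) Write $\sigma(z'_v)=D_vz'_v+(\sigma(z'_v)-D_vz'_v)$ and unroll the layers. This gives (4) with the sum over all hidden $v\prec u$. The function $t\mapsto\sigma(t)-D_vt$ is $2$-Lipschitz and vanishes when $\operatorname{sgn}t=\operatorname{sgn}z_v$.

Suppose that $|z'_v-z_v|\le2q$ below $u$. Then only units in $B(x)$ contribute, and $|E_u|\le N^{0.1}N^{-0.4}\cdot4q\le q$. This closes the induction. The same induction applied to differences proves the second claim.

(b) Changing the weights is a perturbation as in (a), where $b_u$ is the inner product of $w'_u-w_u$ with the perturbed output of the previous layer. If $|z'_v|\le N+1$ below $u$, then $|b_u|\le N^{A+2}\eta$ and $|q_u|\le N^{A+3}\eta$. Apply (a) and induct on the layers. ∎

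### A.2 The design

Split $\{2,\dots,d\}$ into halves $I_1,I_2$. A *site* is a point $e_1+y$, where $y\ge0$, $\|y\|\le\theta$, and $y$ has at most $4k$ nonzero entries, all indexed by $I_1$ and all in $N^{-9}\mathbb Z$. There are at most $N^{Ck}$ sites, with $C$ independent of $c_1$ and $C_1$.

**Lemma 6 (Any four units nearly vanish together).** *If $c_1$ is small enough and $C_1$ is large enough, then the following holds with probability $1-O(N^{-2})$. For every set $U$ of four hidden units, some site $x$ has $|z_u(x)|\le N^{-7}$ for all $u\in U$.*

*Proof.* For $u$ in layer $l+1$,

$$z_u(x)-\langle\nabla z_u(e_1),x\rangle=\langle w_u,\,h^l(x)-J_l(e_1)W_0x\rangle.$$

By Lemma 4(c), this is conditionally Gaussian with standard deviation at most $C\theta\sqrt{c_1}$. In the first layer it is zero. Also $z_u(e_1)$ is conditionally Gaussian with bounded variance. A union bound shows that, with probability $1-O(N^{-2})$, all sites are regular and all hidden units satisfy

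$$|z_u(e_1+y)-\langle\nabla z_u(e_1),y\rangle|\le C\sqrt{\log N}+C\theta\sqrt{c_1k\log N} \tag{5}$$

at every site.

Now drop the requirement that the entries of $y$ lie in $N^{-9}\mathbb Z$. Rounding them down gives a site and changes $W_0y$ by at most $N^{-8}$ in norm. By Lemma 5(a), it changes each hidden $z_u$ by at most $4N^{-8}$. Thus (5) extends to these $y$.

Fix $U$, and put $b=\frac12\sqrt{\log N}$. Condition on $W_0e_1$ and $W_1,\dots,W_L$, with $e_1$ regular. The vectors $(T_{uj}(e_1))_{u\in U}$, $j\in I_1$, are then i.i.d. centered Gaussians with covariance $\mathrm{Id}+O(N^{-0.16})$. For $u\in U$ and $\omega=\pm1$, the event

$$\omega T_{uj}(e_1)\ge b,\qquad |T_{vj}(e_1)|\le1\quad(v\in U\setminus\{u\})$$

has probability at least $N^{-1/7}$. Since $|I_1|\ge\sqrt N/3$, w.o.p. it holds on some set $S_u^\omega$ of $k$ coordinates. These eight sets are disjoint.

For $p\in[-1,1]^U$, define

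$$y(p)=\frac{\theta}{2\sqrt k}\sum_{u\in U}|p_u|\,\mathbf 1_{S_u^{\operatorname{sgn}p_u}}.$$

This map is continuous, and $y(p)$ is nonnegative and $4k$-sparse with norm at most $\theta$. On the face $p_u=\omega$,

$$\omega\langle\nabla z_u(e_1),y(p)\rangle\ge\tfrac12\theta\sqrt k\,(b-3)\ge\tfrac15\theta\sqrt{k\log N}.$$

For small $c_1$ and large $C_1$, this exceeds the right side of (5). Hence $\omega z_u(e_1+y(p))>0$ on that face.

The Poincaré–Miranda theorem states that a continuous map from $[-1,1]^4$ to $\mathbb R^4$ with these boundary signs has a zero. Round the corresponding input down to a site. ∎

Let $x_U$ be the first such site in a fixed ordering. It does not depend on $W_L$.

Fix $m=\lfloor|I_2|/5\rfloor$ disjoint tuples $(j_0,\dots,j_4)$ in $I_2$. A *trial* consists of a site $x$ and one of these tuples. With $\rho=N^{-6}$, put

$$x(p)=x+\rho\Big(e_{j_0}+\sum_{i=1}^4p_ie_{j_i}\Big),\qquad p\in[0,1]^4.$$

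The trial has the following ingredients.

- Its *anchors* are the points $x(p)$ with $p\in N^{-7}\mathbb Z^4$.
- Its *scan points* divide the segment between each pair of anchors into $N^{60}$ equal steps, endpoints included.
- A set of anchors is *small* if its $\ell_\infty$ diameter in $p$ is at most $8N^{-7}$.
- A *$U$-cube* is a small set of sixteen anchors on which the signs of the four units in $U$ take all sixteen values.

The *design* $\mathcal X$ consists of $e_1$ and all scan points of all trials. It is deterministic, and $|\mathcal X|\le N^{Ck}$.

Call a trial *sound* if it has the following properties.

- (S.1) At most four hidden units change sign on the convex hull of any small set.
- (S.2) At most one hidden sign differs between consecutive scan points.
- (S.3) $|z_u|\ge N^{-126}$ at every scan point, for every hidden $u$.

The exponent in (S.3) must not grow with $k$, or the final cost would be $N^{O(k^2)}$. We therefore allow some trials to be unsound and take a vote at each site.

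**Lemma 7 (Most trials are sound).** *There is an absolute constant $c_0>0$ such that, w.o.p.:*

*(a) At every site, fewer than $c_0m/3$ trials are unsound.*

*(b) If a site $x$ and a set $U$ of four hidden units satisfy $|z_u(x)|\le N^{-7}$ on $U$, then at least $c_0m$ trials at $x$ are sound and contain a $U$-cube.*

*Proof.* Condition on all weights except the columns of $W_0$ indexed by $I_2$, with all sites regular. The $m\ge\sqrt N/11$ trials at a site are then independent. By Hoeffding's inequality and a union bound, it suffices to prove two facts about one trial. It is sound with probability $1-o(1)$, and in case (b) it contains a $U$-cube with probability at least $3c_0$.

Put $g_i=W_0e_{j_i}$. With probability $1-o(1)$,

$$|\langle\chi_u(x),g_i\rangle|\le\log N\qquad\text{for all hidden }u\text{ and }0\le i\le4. \tag{6}$$

On (6), Lemma 5(a) applies with $q_u=\rho\langle\chi_u(x),g_0+\sum_ip_ig_i\rangle$. Units outside $B=B(x)$ then satisfy $|z_u(x(p))|\ge N^{-3}/2$. Moreover, each hidden $z_u(x(p))$ is $8\rho\log N$-Lipschitz in $p$ for the $\ell_\infty$ norm.

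Fix $p$, and order $B$ by layers. Use (4) as a recursion defining $z'_u$ for $u\in B$, whether or not (6) holds. On (6), it gives the true values. Each $z'_u$ equals $q_u$ plus a function of the earlier $q_v$.

By (R.2) and (R.3), the Gaussian vector $(q_u)_{u\in B}$ has covariance at least $\rho^2\mathrm{Id}/2$. So each $q_u$ has variance at least $\rho^2/2$ given the earlier ones. Consequently, for any $i$ given units of $B$,

$$\mathbb P(|z'_u|\le t\rho\text{ for all of them})\le(2t)^i. \tag{7}$$

There are $O(N^{28})$ anchors and $O(N^{116})$ scan points. On (6), the three possible failures are bounded by (7) as follows.

- If (S.1) fails, five units have $|z_u|\le N^{-6}\rho$ at some anchor. This has probability $O(N^{28+0.5-30})$.
- If (S.2) fails, two units have $|z_u|\le N^{-59}\rho$ at some scan point. This has probability $O(N^{116+0.2-118})$.
- If (S.3) fails, one unit has $|z_u|\le N^{-120}\rho$ at some scan point. This has probability $O(N^{116+0.1-120})$.

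This proves soundness with probability $1-o(1)$.

For (b), let $\Phi(p)=\rho^{-1}(z_u(x(p)))_{u\in U}$. On (6), Lemma 5(a) gives $\Phi(p)=\Gamma_0+\Gamma p+E(p)$, where the supremum norm and Lipschitz constant of $E$ are $o(1)$. The entries of $(\Gamma_0,\Gamma)$ are the twenty Gaussians $\langle\chi_u(x),g_i\rangle$, whose covariance is $\mathrm{Id}+o(1)$. Hence, with probability bounded below by an absolute constant, (6) holds and

$$\|\Gamma_0+\tfrac12\mathbf 1\|_\infty\le0.1,\qquad\|\Gamma-\mathrm{Id}\|_{\infty\to\infty}\le0.1.$$

Then $p\mapsto p-\Phi(p)$ is a $0.2$-contraction from $[0,1]^4$ into $[1/4,3/4]^4$. Let $p^*$ be its fixed point. For each $\omega\in\{\pm1\}^4$, choose an anchor with $p$ within $N^{-7}$ of $p^*+3N^{-7}\omega$. At this anchor, $\omega_u\Phi_u\ge(2-0.2\cdot4)N^{-7}>0$ for all $u\in U$. These anchors form a $U$-cube. ∎

### A.3 Gradient estimation from heavy-tailed observations

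**Lemma 8.** *Fix $W$, put $\mu=N^{-A-127}$, and let $n\ge N^{Ck}\log(2/\delta)$. In time $nN^{Ck}$ one can compute vectors $\hat G(x)$, $x\in\mathcal X$, with the following property. With probability at least $1-\delta$,*

$$\|\hat G(x)-G(x)\|\le\Delta:=N^{Ck}\,\tau\left(\frac{\log(2/\delta)}n\right)^{\frac{\beta-1}\beta}$$

*for every $x\in\mathcal X$ such that the hidden signs are constant on the ball of radius $2\mu$ around $x$.*

*Proof.* Let $R=N^{3A}/\mu$. For $x\in\mathcal X$, consider the $d+1$ balls of radius $N^{A+1}$ centered at $y_0=Rx$ and $y_j=R(x+\mu e_j)$, $1\le j\le d$. Under the stated condition, homogeneity gives $f_W=\langle G(x),\cdot\rangle$ on all of them.

Each center $y$ is nonnegative and $(4k+7)$-sparse, with entries at most $3R$. Let $S$ index its entries that are at least $N^A$. Suppose that $\|X'\|\le2N^A$, that $\|\xi_{S^c}\|\le2N^A$, and that $\xi-y$ has all its $S$-coordinates in $[0,1]$. Then $X$ lies in the ball around $y$. By (C.2) and Markov's inequality, each ball therefore has probability at least

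$$\tfrac14(3R)^{-A(4k+7)}\ge N^{-Ck}.$$

Split the sample into $\lceil C\log(2|\mathcal X|/\delta)\rceil$ blocks of equal size $n'$, discarding any remainder. Within a block, let $(\bar X_j,\bar Y_j)$ be the average of the observations in ball $j$. Solve for $g$ in

$$\langle g,\bar X_j-\bar X_0\rangle=\bar Y_j-\bar Y_0\qquad(1\le j\le d),$$

or set $g=0$ if some ball is empty. The coefficient matrix is within $2\sqrt d\,N^{A+1}$ of $N^{3A}\mathrm{Id}$, so its inverse has norm at most $1$. Thus $\|g-G(x)\|\le\sum_j(|\bar e_j|+|\bar e_0|)$, where $\bar e_j$ is the average noise in ball $j$.

With probability at least $0.9$, all $d+1$ balls contain at least $n'N^{-Ck}$ observations. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum Z_i|^\beta\le2\sum\mathbb E|Z_i|^\beta$ for independent centered $Z_i$ and $1\le\beta\le2$. Applied conditionally on the inputs, it gives

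$$\mathbb E|\bar e_j|\le2\tau(n'N^{-Ck})^{-(\beta-1)/\beta}.$$

By Markov's inequality, a block has error at most $40d\tau(n'N^{-Ck})^{-(\beta-1)/\beta}$ with probability at least $0.8$.

Let $\hat G(x)$ be the coordinatewise median over the blocks. Hoeffding's inequality and a union bound over $\mathcal X$ finish the proof, at the cost of a factor $\sqrt d$. ∎

### A.4 The proof of Theorem 1

**The event for the network.** With probability at least $1-1/N$, the conclusions of Lemmas 6 and 7 hold together with the following four statements.

(i) Every $x\in\mathcal X$ is regular. For hidden units, the vectors $\phi_u=\nabla z_u(e_1)/\sqrt d$ satisfy

$$\|\nabla z_u(x)/\sqrt d-\phi_u\|\le0.01\quad(x\in\mathcal X),\qquad|\langle\phi_u,\phi_v\rangle-1\{u=v\}|\le N^{-0.16}. \tag{8}$$

This is Lemma 4, with $c_1$ small enough.

(ii) All weights have modulus in $[N^{-C},N^C]$. All units, including $\star$, have $|z_u(e_1)|\ge N^{-5}$. The least singular value of each $W_l$, $1\le l<L$, is at least $N^{-5}$. The first two claims are Gaussian tail and small-ball bounds. The last follows from $\mathbb P(s_{\min}(W_l)\le t/N)\le Ct$ (Edelman, 1988).

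(iii) $|T_{\star u}(x)|\ge N^{-C}$ for every hidden $u$ and every anchor $x$ at the sites $x_U$. Indeed, there are only $N^C$ such anchors, and they are independent of $W_L$. Given the other weights, each $T_{\star u}(x)$ is Gaussian with variance at least $1/(2N)$.

(iv) $\mathbb E_X[\|X\|\,1\{X/\|X\|\text{ is not regular}\}]\le\exp(-cN^{0.1})$. This follows from Lemma 4(a), Fubini's theorem and Markov's inequality.

Fix such a network. Telescoping the matrix product gives

$$G(x)-G(x')=\sum_{v\text{ hidden}}(D_v(x)-D_v(x'))\,T_{\star v}(x')\,\nabla z_v(x).$$

For two anchors of a $U$-cube in a sound trial at $x_U$, between one and four terms are nonzero. By (8), (iii) and $\kappa\ge N^{-A}$, their gradients are at least $2\gamma$ apart, where $\gamma=N^{-C}$ for a suitable $C$.

By (S.3), (8) and induction on the layers, the signs are constant within distance $2\mu$ of every scan point of a sound trial. By (ii), the same holds at $e_1$. We work on the event of Lemma 8, so $\hat G$ has error at most $\Delta$ at all these points.

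Taking the constant in Theorem 1 large enough, the condition $\eta\le1$ makes $\Delta$ smaller than any fixed power of $1/N$ needed below. The algorithm does not know which trials are sound. An undefined operation in an unsound trial may return any value.

**Step 1: Finding cubes.** In each trial, list the *cells*: small sets of sixteen anchors whose estimated gradients are pairwise at least $\gamma$ apart. Every $U$-cube in a sound trial at $x_U$ is a cell. Conversely, a cell in a sound trial has sixteen distinct sign patterns. By (S.1), it is a $U$-cube for some $U$, and no other unit changes sign on its convex hull.

In each cell, choose a base anchor $x$ and scan to the other fifteen anchors. In a sound trial, every scan point on the way has one of the sixteen patterns. So $\hat G$ jumps by more than $\gamma/2$ exactly at the steps where the pattern changes. By (S.2), a single unit $u$ changes at such a step. By (1) and (8), the direction of the jump is within $0.03$ of $\pm\phi_u$.

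Group together jumps whose absolute cosine exceeds $1/2$. This gives one group per unit. The parities of the numbers of jumps in the four groups show which signs differ from those at $x$. We thus obtain every $H_u$ and $H_{uv}$ of the cell with error at most $4\Delta$. Moreover,

$$|\langle H_u,x\rangle|=\|H_u\|\,|z_u(x)|\,/\,\|\nabla z_u(x)\|\ge N^{-C}. \tag{9}$$

The cell *reports* the four unit vectors in the estimated directions of $H_u/\langle H_u,x\rangle$. In a sound trial, they are within $0.03$ of $\operatorname{sgn}(z_u(x))\,\phi_u$.

**Step 2: Naming the units.** Accept a reported vector if at least $c_0m$ trials at the same site report a vector within $0.1$ of it or of its negative. By Lemma 7(a), one of those trials is sound. So every accepted vector is within $0.13$ of some $\pm\phi_u$. By Lemmas 6 and 7(b), every hidden unit occurs.

Group the accepted vectors by absolute cosine as before, and keep one vector $\psi_u$ from each group. Then $\|\psi_u-\varsigma_u\phi_u\|\le0.13$ for unknown signs $\varsigma_u$. Label the reports of every cell by the nearest $\pm\psi_u$. In a sound trial, this identifies the units of the cell and gives the signs

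$$s_u(x):=\varsigma_u\operatorname{sgn}z_u(x).$$

For each set $U$ of four labels, choose a site where at least $c_0m$ trials contain a cell labelled $U$. The site $x_U$ shows that one exists. Keep one such cell from each of these trials. More than two thirds of the kept cells come from sound trials.

Below, every quantity measured from a cell involves at most four hidden units. We choose a set $U$ containing them and take the median, or the majority, over its kept cells. It therefore suffices to analyze a cell from a sound trial.

**Step 3: Finding the layers.** If $v$ lies in the layer directly below $u$, then (1) and (ii) give $\|H_{uv}\|\ge2\gamma'$, where $\gamma'=N^{-C}$ for a suitable $C$. Draw an edge $v\to u$ if the estimate of $H_{uv}$ has norm at least $\gamma'$ and absolute cosine at least $1/2$ with $\psi_v$.

By (1) and (8), every edge has $v\prec u$, and all pairs in adjacent layers are joined. The layer of $u$ is thus the number of vertices on a longest path ending at $u$.

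**Step 4: Measuring the weights.** Put $\varsigma_\star=1$. At the base anchor $x$ of a cell, let $\zeta_u=|z_u(x)|$ for hidden units and $\zeta=1$ for inputs and the output. Define

$$r_{uv}=\varsigma_uT_{uv}(x)\,\zeta_v/\zeta_u.$$

For units $v\prec u$ of the cell and inputs $j$, equation (1) gives

$$r_{\star u}=\frac{\langle H_u,x\rangle}{2a\kappa},\qquad r_{uj}=\frac{s_u(x)(H_u)_j}{\langle H_u,x\rangle},\qquad r_{uv}=\frac{s_u(x)\langle H_{uv},x\rangle}{2a\kappa\langle H_u,x\rangle}.$$

By (9), these are measured with error $N^C\Delta$. For adjacent layers, their moduli lie in $[N^{-C},N^C]$, by (R.1), (S.3) and (ii).

Choose a reference node $o_l$ in each layer $0\le l\le L$. Set $\lambda_j=1$ on the inputs and $\lambda_u=\lambda_{o_{l-1}}|w_{uo_{l-1}}|$ for $u$ in layer $l\ge1$. For adjacent layers, define

$$V_{uv}=\varsigma_uw_{uv}\lambda_v/\lambda_u.$$

Substituting the definitions shows that, for $u$ in layer $l$,

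$$V_{uv}=\frac{r_{uv}}{|r_{uo_0}|}\quad(l=1),\qquad V_{uv}=\frac{r_{uv}\,|r_{vo_{l-2}}|}{|r_{uo_{l-1}}\,r_{o_{l-1}o_{l-2}}|}\quad(l\ge2). \tag{10}$$

All the factors $\zeta$ cancel, and at most four hidden units occur. Hence every $V_{uv}$ has modulus in $[N^{-C},N^C]$ and is estimated with relative error $N^C\Delta$.

The network with weights $\varsigma_uV_{uv}$ has pre-activations $z_u/\lambda_u$. It remains to find the signs $\varsigma_u$ and the number $\lambda_\star$.

**Step 5: Finding the signs.** Suppose that the signs below layer $l$ are known. At the base anchor $x$ of any cell, a forward pass then estimates $\varsigma_iz_i(x)/\lambda_i$ for every unit $i$ in layer $l$. By Lemma 5(b) and (S.3), the sign of this estimate is exactly $s_i(x)$ in a sound trial.

Take $u$ in layer $l+1$, $v$ in layer $l-1$, and a cell containing the hidden units among $u,o_l,v$. We have $T_{uv}=\sum_iw_{ui}D_iw_{iv}$ and $\varsigma_iD_i=a(\varsigma_i+\kappa s_i(x))$, where $i$ runs over layer $l$. Multiplying by $\varsigma_u\lambda_v/\lambda_u$ gives

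$$\sum_iV_{ui}V_{iv}\,\varsigma_i=\frac{V_{uo_l}V_{o_lv}\,r_{uv}}{a\,r_{uo_l}r_{o_lv}}-\kappa\sum_iV_{ui}V_{iv}\,s_i(x). \tag{11}$$

The coefficients on the left and the value on the right are known with error $N^C\Delta$.

If $l<L$, fix $v=o_{l-1}$ and vary $u$. If $l=L$, take $u=\star$ and vary $v$. The resulting square matrix is $W_l$ or $W_{L-1}^\top$, multiplied on both sides by diagonal matrices whose entries have modulus in $[N^{-C},N^C]$. By (ii), its inverse has norm at most $N^C$.

Solving (11) and rounding therefore gives the signs in layer $l$ exactly. Since the estimates (10) do not depend on this induction, no error accumulates across layers.

**Step 6: The output scale and the risk.** Divide $\langle\hat G(e_1),e_1\rangle$ by the output at $e_1$ of the network with the estimated weights $\varsigma_uV_{uv}$. By (ii) and Lemma 5(b), this estimates $\lambda_\star$ with relative error $N^C\Delta$. Multiply the output weights by this estimate. The result $\hat W$ recovers $W$ with relative error $\eta'=N^C\Delta$, which proves part 1.

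Up to symmetries, $\hat W$ is a relative $\eta'$-perturbation of $W$. If $x/\|x\|$ is regular, Lemma 5(b) gives

$$|f_{\hat W}(x)-f_W(x)|\le N^C\eta'\|x\|.$$

For every $x$, replacing one matrix at a time gives the same bound with an extra factor $5^L$. By (iv), (C.2) and $L\le N^{0.01}$, the expected error is at most $N^C\eta'$. This proves part 2.

Each trial has $N^C$ sets of sixteen anchors, and there are $N^{Ck}$ trials. All steps after Lemma 8 thus take time $N^{Ck}$, and $k\le C\nu^2$. ∎

### A.5 The proof of Theorem 2

Condition on the inputs. Zero inputs carry no information, so by homogeneity we may assume $\|X_i\|=1$.

**The inputs collapse.** Apply Lemma 4(b) to each pair $(X_1,X_i)$. A union bound is allowed because $n\le\exp(N^{0.05})$. With $t_l=1-\cos\varphi_l$, we get

$$t_{l+1}\le t_l-c\kappa^2t_l^{3/2}+C\varepsilon.$$

If $t_l\ge\nu^{-2}$, then $\kappa^2t_l^{3/2}\ge(\nu-1)/(L\nu^3)\gg\varepsilon$, and hence $t_{l+1}^{-1/2}\ge t_l^{-1/2}+c\kappa^2$. If $t_l<\nu^{-2}$, then $t_{l+1}\le2\nu^{-2}$. It follows that $t_{L-1}\le C\nu^{-2}$. Thus, w.o.p., the unit vectors $\bar h_i=h^{L-1}(X_i)/\|h^{L-1}(X_i)\|$ satisfy $\|\bar h_i-\bar h_1\|\le C/\nu$.

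Condition on $W_0,\dots,W_{L-2}$ with this property. Let $S$ index the $\lfloor\sqrt N\rfloor$ coordinates of $\bar h_1$ of smallest modulus, and let $h_0$ be $\bar h_1$ with those coordinates set to zero. Then $\|\bar h_1-h_0\|\le N^{-1/4}$, and so $\|\bar h_i-h_0\|\le C/\nu$ for all $i$.

**Two units never switch.** For $u$ in layer $L$, put $g_u=\sqrt N\,w_u$, and let $b=\frac12\sqrt{\log N}$. The events $\langle g_u,h_0\rangle\le-b$ are independent, and each has probability at least $N^{-1/7}$. With probability $1-o(1)$, at least two occur. Let $u,v$ be the first two such units. Their selection does not involve the coordinates in $S$.

The probability that $|\langle g_{u'},\bar h_i-h_0\rangle|\ge b$ for some unit $u'$ and some $i$ is at most $2Nn\exp(-c\nu^2\log N)$. This is $o(1)$ if $\nu_0$ is large and the constant in the bound on $n$ is small. Hence, with probability $1-o(1)$, both $z_u$ and $z_v$ are negative on every input. On this event, their joint contribution to the $i$th label is

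$$a(1-\kappa)\,\langle w_{\star u}w_u+w_{\star v}w_v,\,h^{L-1}(X_i)\rangle. \tag{12}$$

**An invariant that the data do not determine.** Let $(p,q)$ be the unit vector in the direction of $(w_{\star u},w_{\star v})$. For $j\in S$, write

$$g_{uj}=p\alpha_j+q\alpha'_j,\qquad g_{vj}=q\alpha_j-p\alpha'_j.$$

Given the remaining weights, the variables $\alpha_j,\alpha'_j$ are independent standard Gaussians. Let $\mathcal F$ be generated by those remaining weights, the $\alpha_j$, and the estimator's own randomness. By (12), the labels agree with $\mathcal F$-measurable variables with probability $1-o(1)$. The same is then true of the estimate.

Recovery with relative error less than $1$ determines the number of positive weights in $W$. We show that its parity is asymptotically uniform given $\mathcal F$.

As a function of $\alpha'_j$, the product $g_{uj}g_{vj}$ changes sign at two points whose product is $-\alpha_j^2$. Suppose that $1\le|\alpha_j|\le2$. The interval between these points then contains $(0,1)$ or $(-1,0)$, and its complement contains $(2,\infty)$ or $(-\infty,-2)$. So each sign of the product has conditional probability at least an absolute constant.

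With probability $1-o(1)$, there are at least $c\sqrt N$ such indices $j$. Their signs are conditionally independent, so the parity has conditional bias at most $\exp(-c\sqrt N)$. Any estimator therefore gets it right with probability at most $1/2+o(1)$. ∎
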